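# Detectability and interval observer for a multiserotype SIR-SI model with unknown transmission: the sharp susceptibility bound 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether serotype-specific incidence determines the immunity of a population when transmission is unknown. The model has $n$ serotypes, each host is infected at most twice, and a first infection by serotype $j$ multiplies the susceptibility to serotype $i$ by a known factor $\phi_{ji}>0$. The forces of infection are arbitrary bounded functions of time. If all $\phi_{ji}\ge1/3$, any two host trajectories with the same incidence converge to each other, for every $n$ and however strong the enhancement. We then construct an interval observer that uses no transmission rate, only an upper bound on the total force of infection and a lower bound on the never-infected fraction. With exact measurements, its width tends to zero with the best possible exponent, the host renewal rate. The constant $1/3$ cannot be lowered: for every $n\ge3$ and $\phi<1/3$, some matrix with smallest entry $\phi$ admits two periodic regimes with identical incidence and different immunity. For $\phi<1/4$, this occurs with all entries equal.

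## I. Introduction

Dengue is caused by four serotypes of a mosquito-borne virus. Infection by one of them gives lasting immunity to that serotype and changes the susceptibility to the others, through partial protection or antibody-dependent enhancement. The risk of an epidemic therefore depends on the distribution of immune histories. Surveillance does not observe this distribution. It counts new infections, which are produced by transmission rates that vary in time and are poorly known.

For one serotype, Aronna and Bliman [1] constructed interval observers [10] for the SIR-SI model with uncertain transmission rates. Their gains accelerate the estimation, but let the uncertainty enter the estimates: in their example a relative error of about 20% on the susceptibles persists. With zero gains this error disappears asymptotically, at the host renewal rate, because the susceptibles obey a linear balance between births, deaths and measured infections. The same balance underlies susceptible reconstruction in epidemiology [7] and asymptotic observers in control theory [3], [6].

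Cross-reactions between serotypes are explicitly left aside in [1]. With three or more serotypes, the balance argument no longer determines the state. Each recorded infection must be attributed to an immune class, and the correct attribution depends on the unknown state. Errors may then feed back on themselves. The basic question is whether incidence determines immunity at all.

We answer this question for a history-based model [2], [13] with at most two infections per host, a usual assumption for dengue [5]. *If no first infection reduces the susceptibility to another serotype below one third of its original value, incidence determines immunity asymptotically, whatever the bounded forces of infection.* An explicit interval observer carries out the reconstruction. With three or more serotypes, the statement is false for every constant smaller than $1/3$.

Immune histories have been estimated statistically from dengue records [16], [17]. The inverse method of [14] pools the dengue serotypes, and that of [11] has one susceptible class common to all strains. The closest dynamical work is [8], where a two-serotype model with known constant transmission is driven by secondary infections. Its synchronization is supported by a center manifold approximation and by simulations. We know of no earlier global convergence result, or threshold, for cross-reacting serotypes with unknown transmission.

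As in [1], we use output injection and a Lyapunov function common to all transmission scenarios. The linear function of [1] is replaced by the value of a small linear program with state-dependent coefficients. This combines two known ideas, polyhedral Lyapunov functions [4] and state-dependent contraction metrics [9].

Sections II and III present the model and its elementary properties. Section IV introduces the Lyapunov function and the observer. Section V contains the main result, Theorem 2, and Section VI constructs the epidemic cycles behind its sharpness. Section VII concludes. The longer proofs are in the Appendix.

## II. Statement of the problem

Let $S_0$ be the proportion of hosts never infected. For $1\le j\le n$, let $S_j$ be the proportion whose only infection so far is by serotype $j$, whether or not they are still infectious. Hosts infected twice are immune. With $\lambda_i(t)$ the force of infection of serotype $i$, the host model is

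$$
\begin{aligned}
\dot S_0&=\mu-\mu S_0-S_0\sum_i\lambda_i,\\
\dot S_j&=\lambda_jS_0-\mu S_j-S_j\sum_{i\ne j}\phi_{ji}\lambda_i,\\
y_i&=\lambda_iE_i,\qquad E_i:=S_0+\sum_{j\ne i}\phi_{ji}S_j .
\end{aligned}\tag{1}
$$

Indices run over $1,\dots,n$ unless otherwise stated. The constant $\mu>0$ is the host birth and death rate. A coefficient $\phi_{ji}<1$ describes cross-protection, and $\phi_{ji}>1$ describes enhancement. The measured outputs are the incidences $y_i$, in which first and second infections are not distinguished.

With $x=(S_0,\dots,S_n)$ and $\mathbf e=(1,0,\dots,0)$, we also write (1) as
$$\dot x=\mu(\mathbf e-x)+\sum_i\lambda_iM_ix ,$$
which defines the constant matrices $M_i$.

The infectious hosts $I_i$ and vectors $V_i$ close the loop:

$$
\begin{aligned}
\dot I_i&=y_i-(\mu+\gamma)I_i,\\
\dot V_i&=\beta_{hv,i}(t)\Big(1-\sum_kV_k\Big)I_i-\mu_vV_i,\qquad
\lambda_i=\beta_{vh,i}(t)V_i .
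\end{aligned}\tag{2}
$$

Here $\gamma>0$ is the recovery rate and $\mu_v>0$ the vector death rate. For $n=1$ this is the model of [1].

We regard the $\lambda_i$ as unknown inputs of (1). Our positive results therefore cover (2) with arbitrary bounded transmission rates. They equally cover incubation delays in the vector, vector control, imported infections, and enhanced infectiousness of second infections. The counterexamples will be realized within (1)–(2).

## III. Model assumptions and properties

The rate $\mu$ and the positive coefficients $\phi_{ji}$ are known. Put

$$
\phi_*:=\min_{j\ne i}\phi_{ji},\qquad \Lambda:=\sum_i\lambda_i,\qquad
\|x\|:=\max\Big\{|S_0|,\sum_j|S_j|\Big\},
$$
$$
\Omega:=\Big\{x:\ S_0>0,\ S_j\ge0,\ S_0+\sum_jS_j\le1\Big\}.
$$

A *trajectory* is a solution of (1) on $[0,\infty)$ that starts in $\Omega$, with measurable, nonnegative and bounded forces of infection. The model is *detectable* if any two trajectories $x,\tilde x$ with the same incidences satisfy $x(t)-\tilde x(t)\to0$. Their forces of infection may differ. Without detectability, no estimator driven by incidence can converge on all trajectories.

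The mean number of infections that a host may still undergo is $Q(x):=2S_0+\sum_jS_j$.

**Lemma 1 (Properties of model (1)).**

(a) Trajectories remain in $\Omega$. If $\Lambda\le L$, then $S_0(t)\ge\min\{S_0(0),\mu/(\mu+L)\}$.

(b) Along any trajectory,
$$\dot Q=2\mu-\mu Q-\sum_iy_i.\tag{3}$$

(c) For bounded nonnegative $T$-periodic forces, (1) has a unique $T$-periodic solution, and it lies in $\Omega$.

(d) If $n\le2$, the model is detectable for all positive coefficients. □

The proof is in Appendix A. Equation (3) recovers one combination of the states. The difficulty lies in the other $n$.

## IV. Observers: definition and ordering properties

Throughout this section, $n\ge2$ and $\phi_*\ge1/3$. We set

$$a:=\frac13,\qquad \chi:=\begin{cases}2/3&\text{if }\phi_*<1,\\0&\text{if }\phi_*\ge1,\end{cases}\qquad [r]_\pm:=\max\{\pm r,0\}.$$

Given two points of $\Omega$, *label them so that $S_0\ge\tilde S_0$*, and define

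$$s_p:=S_p-\tilde S_p\quad(0\le p\le n),\qquad w:=\frac{s_0}{S_0}\in[0,1),\qquad q:=Q(x)-Q(\tilde x).$$

For $\theta$ in the simplex $\Delta$ of probability vectors in $\mathbb R^n$, let

$$
r_p(\theta):=s_p+\theta_ps_0-aw(1-\theta_p)S_p,\qquad H_j:=S_0+a\sum_{p\ne j}S_p.\tag{4}
$$

The Lyapunov function is

$$
N(x,\tilde x):=\min_{\theta\in\Delta}\Big\{w\sum_j\theta_jH_j+\sum_p|r_p(\theta)|\Big\}.\tag{5}
$$

To interpret it, attribute the surplus $s_0$ of naive hosts to exposures that $x$ has missed, a share $\theta_j$ of them to serotype $j$. Compute their linearized effect as if all the coefficients were $1/3$. The first term in (5) counts the infections thus avoided, and the second counts what remains unexplained.

**Lemma 2 (Properties of $N$).** The function $N$ is well defined and locally Lipschitz on $\Omega\times\Omega$. It vanishes on the diagonal, and
$$\max\{\|x-\tilde x\|,|q|\}\le N(x,\tilde x)\le3.\qquad\square$$

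*Proof.* If $S_0=\tilde S_0$, both labellings give $N=\sum_p|s_p|$. On each side of this hyperplane, (5) is a minimum of uniformly locally Lipschitz functions. Next,

$$w\sum_j\theta_jH_j=s_0+aw\sum_p(1-\theta_p)S_p=q-\sum_pr_p.\tag{6}$$

Together with (4), this gives the lower bounds. It also gives
$$N\le2s_0+2a\sum_pS_p+\sum_p|s_p|\le2S_0+\tfrac53\sum_pS_p+1\le3.\qquad\blacksquare$$

The next lemma is the central estimate. Define

$$
\rho_i:=\sum_{l\ne i}S_l-\max_{l\ne i}S_l,\qquad
\kappa:=\frac{3\phi_*-1}{27}\,\min_l\sum_{i\ne l}\frac{\tilde\lambda_i\rho_i}{E_i}\ \ge0.\tag{7}
$$

**Lemma 3 (Dynamics of the error).** Consider two trajectories, labelled at each time so that $S_0\ge\tilde S_0$. For almost every $t$,

$$
\dot N\le-\mu N-\kappa\,(N-|q|)+\chi\tilde\Lambda\,[q]_++\sum_i|y_i-\tilde y_i|.\tag{8}
$$

□

This is an incremental output-to-state estimate of the kind introduced in [18]. It contains no term in the difference of the unknown inputs. The proof is in Appendix B.

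We now define the observer. Assume that bounded measurable signals $y_i^\pm$ and constants $L,\eta>0$ are available, such that

$$0\le y_i^-\le y_i\le y_i^+,\qquad\Lambda\le L,\qquad S_0\ge3\eta\qquad\text{for all }t\ge0.\tag{9}$$

By Lemma 1, $\eta$ can be computed from $L$ and a positive lower bound on $S_0(0)$. Put

$$
\hat\lambda_i:=\frac{y_i^-}{\max\{E_i(\hat x),\eta\}},\qquad
f_i:=y_i^--\hat\lambda_iE_i(\hat x)\ge0,\qquad
\nu:=\sum_i(y_i^+-y_i^-).
$$

The observer, of dimension $n+3$, is

$$
\begin{aligned}
\dot{\hat x}&=\mu(\mathbf e-\hat x)+\sum_i\hat\lambda_iM_i\hat x-(0,f_1,\dots,f_n),\\
\dot P&=-\mu P+\nu,\\
\dot R&=-\mu R+\nu+\chi LP.
\end{aligned}\tag{10}
$$

The term $f_i$ acts only when the estimated pool $E_i(\hat x)$ is almost empty. It subtracts the unattributed infections from $\hat S_i$, which preserves the balance (3).

**Theorem 1 (Ordering property of the estimates).** Assume $\phi_*\ge1/3$ and (9). Suppose that $\hat x(0)\in\Omega$ and

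$$0\le Q(\hat x(0))-Q(x(0))\le P(0),\qquad N(x(0),\hat x(0))\le R(0).$$

Then the solution of (10) is defined for all $t\ge0$, $\hat x$ stays in $\Omega$, and $\|x(t)-\hat x(t)\|\le R(t)$. In particular,

$$\hat S_p(t)-R(t)\le S_p(t)\le\hat S_p(t)+R(t),\qquad 0\le p\le n.\qquad\square$$

See Appendix C for the proof. The choice $\hat x(0)=\mathbf e$, $P(0)=2$, $R(0)=3$ is always admissible.

## V. Observers: convergence properties

**Theorem 2 (Convergence, and sharpness of the bound 1/3).**

**(i)** Let $n\ge2$ and $\phi_*\ge1/3$. Then (1) is detectable. Any two trajectories with the same incidences and with $\Lambda,\tilde\Lambda\le L$ satisfy

$$\|x(t)-\tilde x(t)\|\le(3+2\chi Lt)\,e^{-\mu t}.\tag{11}$$

If moreover $Q(x(0))=Q(\tilde x(0))$, then

$$\|x(t)-\tilde x(t)\|\le3\exp\Big(-\int_0^t(\mu+\kappa)\Big).\tag{12}$$

Under the assumptions of Theorem 1, the radius of the observer satisfies

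$$\limsup_{t\to\infty}R(t)\le\frac{\mu+\chi L}{\mu^2}\limsup_{t\to\infty}\nu(t),$$

and $R(t)=(R(0)+\chi LP(0)t)e^{-\mu t}$ when the measurements are exact.

**(ii)** Let $n\ge3$ and $0<\phi<1/3$. There are coefficients with $\phi_*=\phi$ for which (1) is not detectable. More precisely, for any $\mu,\gamma,\mu_v>0$, system (1)–(2) has two periodic solutions, each with its own smooth positive periodic transmission rates, whose functions $y_i,I_i,V_i$ coincide while $x\ne\tilde x$. If $\phi<1/4$, one may take all $\phi_{ji}$ equal to $\phi$. □

*Proof of (i).* By (3), $|q(t)|=|q(0)|e^{-\mu t}\le2e^{-\mu t}$. Inequalities (11) and (12) follow from (8), Lemma 2 and Gronwall's lemma. The assertions on $R$ follow by integrating the last two equations of (10). ∎

Part (ii) is proved in Section VI and Appendix D. It shows that $1/3$ is the smallest lower bound on the coefficients that guarantees detectability. It does not assert that every matrix with a smaller entry fails.

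When $\phi_*>1/3$, the rate $\kappa$ is positive whenever at least two serotypes circulate and at least three of the classes $S_1,\dots,S_n$ are nonempty. So once the single number $Q(0)$ is known, epidemics accelerate the reconstruction of the whole immune profile. Unlike the acceleration in [1], this uses no information on the transmission rates.

**Remark 1 (The exponent $\mu$ is optimal).** Let $\phi_*\ge1/3$, and take any trajectory with $S_0(0)+\sum_jS_j(0)<1$. Run (10) with exact measurements from $x(0)+\varepsilon\mathbf e$, with the smallest admissible $P(0)$ and $R(0)$. For small $\varepsilon>0$ we have $R\le\eta$ at all times, so $\hat S_0\ge2\eta$ and all the $f_i$ vanish. Then $\hat x$ is itself a trajectory of (1), with the same incidences as $x$, and $Q(\hat x)-Q(x)=2\varepsilon e^{-\mu t}$. No estimator can have an error $o(e^{-\mu t})$ on both. □

## VI. Epidemic cycles that amplify the error

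We first work with idealized cycles, which have no deaths and act on unnormalized nonnegative vectors $X=(S_0,\dots,S_n)$. A *cycle* is a finite sequence of steps of two kinds.

- The *birth step* $\mathsf B(b)$ adds $b$ to $S_0$.
- The *wave* $\mathsf W_i(\ell)$ applies $e^{\ell M_i}$. With $\sigma_0=1$ and $\sigma_j=\phi_{ji}$, it multiplies $S_j$ by $e^{-\sigma_j\ell}$ for $j\in J_i:=\{0,\dots,n\}\setminus\{i\}$, and it preserves $S_0+S_i$.

Consider an infinitesimal perturbation $\delta=(s_0,\dots,s_n)$ of $X$, with the number of infections in each wave held fixed. A birth step leaves $\delta$ unchanged. In a wave, $\ell$ must adjust so as to preserve $\sum_{j\in J_i}s_j$. Hence $s_0+s_i$ is unchanged and

$$
s_j\longmapsto e^{-\sigma_j\ell}s_j+\pi_j\sum_{k\in J_i}(1-e^{-\sigma_k\ell})s_k\qquad(j\in J_i),\tag{13}
$$

where the probabilities $\pi_j=\sigma_jS_j/E_i$ are evaluated *at the end* of the wave. These Jacobians are uniformly bounded, and they preserve the hyperplane $\mathcal H=\{Q(\delta)=0\}$.

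For fixed $b$ and $\ell$, a cycle is an affine map of $X$. Call it *amplifying* if the following three conditions hold:

- its linear part has $\ell^1$ operator norm less than one;
- its fixed point has $S_0>0$;
- $\det(I-\mathcal M)<0$, where $\mathcal M$ is the product of the Jacobians along the corresponding orbit, restricted to $\mathcal H$.

**Lemma 4 (Existence of amplifying cycles).** Let $n\ge3$. An amplifying cycle exists in each of the following cases.

(a) $0<\phi<1/3$, $\phi_{13}=\phi_{21}=\phi$, $\phi_{12}=K^2$ with $K$ large, and all other coefficients equal $1$.

(b) $0<\phi<1/4$, and all coefficients equal $\phi$. □

*Proof.* On $\mathcal H$, put $m(\delta):=-s_0-s_1=\sum_{j\in J_1}s_j$. Both cycles depend on a parameter $K\to\infty$. In each, the Jacobian of one wave tends to a rank-one map $\delta\mapsto m(\delta)v$. Suppose that the remaining steps, taken in cyclic order, send $v$ to a vector on which $m$ tends to $m_*$. Since the Jacobians are bounded, $\det(I-\mathcal M)\to1-m_*$. We therefore aim at $m_*>1$.

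If $S_j=s_j=0$ for $j\ge4$, then during a wave of serotype 3,

$$\frac{dm}{d\ell}=\frac{ds_2}{d\ell}=\pi_2\,(s_0+\phi_{13}s_1+\phi_{23}s_2)-\phi_{23}s_2.\tag{14}$$

*(a)* Fix $\zeta>0$ with $\phi^2\zeta<1-3\phi$. For a constant $\alpha>0$ chosen below, take

$$\mathsf B(1),\quad\mathsf W_2\big(\zeta e^{-(1-\phi)K}\big),\quad\mathsf W_1(K),\quad\mathsf W_2\Big(\frac{K+\log K}{K^2}\Big),\quad\mathsf W_3(\alpha).$$

The four waves leave a total mass at most $e^{-\phi K}$ from a unit mass initially in any class $j\ge1$. They leave $O(e^{-K})$ from a unit mass in class $0$. So the linear part tends to zero, and the fixed point is $O(e^{-K})$, with $S_0>0$. Along its orbit, after the third step,

$$S_0\sim e^{-K},\qquad S_1\sim1,\qquad S_2\sim\zeta e^{-K},\qquad S_j=O(e^{-2K})\quad(j\ge3).$$

By (13), the Jacobian of this step tends to $\delta\mapsto m(\delta)v$, where

$$v=\frac{(1,\,-2-\phi\zeta,\,\phi\zeta,\,0,\dots,0)}{1+\phi\zeta}.$$

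The fourth step gives $S_1\sim e^{-K}/K$ and leaves the other estimates unchanged. In that step $\pi_1\to1$, while $\sigma_j\ell\to0$ for $j\in J_2\setminus\{1\}$. Its Jacobian thus tends to the identity. So does that of the second step, in which every $\sigma_j\ell$ tends to zero.

The last wave starts from a state asymptotically proportional to $(1,0,\zeta,0,\dots,0)$. Thus $m_*=1$ for $\alpha=0$, and (14) yields

$$\frac{dm_*}{d\alpha}\Big|_{\alpha=0}=\frac{\zeta\,(1-3\phi-\phi^2\zeta)}{(1+\zeta)(1+\phi\zeta)}>0.$$

Choose $\alpha$ small, and then $K$ large.

*(b)* For constants $\alpha,\alpha'>0$, take

$$
\mathsf B(1),\ \ \mathsf W_2(\alpha),\ \ \mathsf W_3(\alpha'),\ \ \mathsf B\big(e^{(1-\phi/2)K}\big),\ \ \mathsf W_1(K),\ \ \mathsf W_2(K^2),\ \ \mathsf B\big(e^{-\phi K/4}\big),\ \ \mathsf W_1(\phi K/4).
$$

The following estimates are uniform over initial states of total mass at most one.

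- After step 5, $S_0\sim e^{-\phi K/2}$, $S_1\sim e^{(1-\phi/2)K}$, and $S_j=O(e^{-\phi K})$ for $j\ge2$. Hence $\pi_0\to1$.
- After step 6, $S_2\sim e^{-\phi K/2}$, $S_1\sim e^{(1-\phi/2)K-\phi K^2}$, and the other components are $o(S_1)$. Hence $\pi_1\to1$.
- After step 8, $S_0\sim e^{-\phi K/2}$, $S_1\sim e^{-\phi K/4}$, and the other components are $o(S_0)$. Hence $\pi_0\to1$.

In particular, the linear part and the fixed point tend to zero, and the fixed point has $S_0>0$. The Jacobians of steps 5 and 8 tend to $\delta\mapsto m(\delta)v$ with $v=(1,-2,0,\dots,0)$. In the limit, step 6 sends $v$ to $(0,-1,1,0,\dots,0)$, on which $m=1$. So $m_*$ is obtained by following $v$ through steps 2 and 3, starting from the state $\mathbf e$.

After step 2, the state is $(e^{-\alpha},0,1-e^{-\alpha},0,\dots,0)$ and the perturbation is

$$\big(2e^{-\phi\alpha}-1,\ -2e^{-\phi\alpha},\ 2-2e^{-\phi\alpha},\ 0,\dots,0\big).$$

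Here $m=1$, and (14) yields

$$\frac{\partial m_*}{\partial\alpha'}\Big|_{\alpha'=0}=\phi(1-4\phi)\alpha+O(\alpha^2).$$

Choose $\alpha$ small, then $\alpha'$ small, and then $K$ large. ∎

## VII. Conclusion

In the two-infection multiserotype model with known coefficients, serotype-specific incidence asymptotically determines the immune profile, under any bounded forces of infection, whenever all relative susceptibilities are at least $1/3$. The observer (10) then gives guaranteed enclosures, tolerates measurement errors, and has the optimal convergence exponent. With three or more serotypes, no smaller bound suffices. Below $1/4$, uniform cross-protection alone can make two distinct periodic regimes indistinguishable.

The optimal exponent is demographic, hence slow, so faster estimation requires further information, such as the transmission bounds of [1]. The counterexamples use serotype-specific transmission rates and very intense waves, and are not claimed to describe observed epidemics. For equal coefficients, the range $1/4\le\phi<1/3$ remains open. Temporary cross-protection and third infections are not covered.

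## Appendix

### A. Proof of Lemma 1

For given forces, (1) is affine, with a Metzler matrix and a nonnegative source. The total mass $\Sigma=S_0+\sum_jS_j$ satisfies $\dot\Sigma\le\mu(1-\Sigma)$, and $\dot S_0\ge\mu-(\mu+L)S_0$. This proves (a). The identity $Q(M_ix)=-E_i(x)$ gives (b). The homogeneous system contracts the $\ell^1$ norm at rate $\mu$, which together with (a) gives (c).

For $n=1$, the equations $\dot S_0=\mu-\mu S_0-y_1$ and $\dot S_1=y_1-\mu S_1$ prove (d).

For $n=2$, put $C_1=S_0+S_2$ and $C_2=S_0+S_1$. Then $\dot C_i=\mu-\mu C_i-y_i$. For two trajectories with the same incidences, $C_i-\tilde C_i$ therefore tends to zero. With $s_0=S_0-\tilde S_0$ and $\{i,j\}=\{1,2\}$,

$$\lambda_iS_0-\tilde\lambda_i\tilde S_0=\frac{\phi_{ji}y_i}{E_i\tilde E_i}\Big(\tilde C_is_0-\tilde S_0(C_i-\tilde C_i)\Big).$$

Since $\tilde S_0\le\tilde E_i$, it follows that
$$\frac d{dt}|s_0|\le-\mu|s_0|+\phi_{21}\lambda_1|C_1-\tilde C_1|+\phi_{12}\lambda_2|C_2-\tilde C_2|.$$
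Hence $s_0\to0$, and (d) follows. ∎

### B. Proof of Lemma 3

**Step 1: reduction to a saddle point.** For $d\in[0,1]^n$ and $\theta\in\Delta$, put

$$\Phi(t,d,\theta):=-\sum_pd_pr_p(\theta),\qquad
U(t):=\min_\theta\max_d\Phi=\min_\theta\sum_p[r_p]_-.$$

By (6), $N=2U+q$ when $s_0\ge0$.

Fix a time $t$ at which $x,\tilde x,N$ are differentiable, the equations hold, and $\dot s_0=0$ if $s_0=0$. Almost every $t$ has these properties. Keep the labelling of time $t$ at nearby times $\tau$. If $s_0(t)>0$, then $N=2U+q$ near $t$. If $s_0(t)=0$, both sides equal $\sum_p|s_p(\tau)|+o(\tau-t)$. In either case $\dot N=2\dot U+\dot q$ at $t$.

The function $\Phi$ is affine in each of $d$ and $\theta$, so it has saddle points. Let $\theta$ be optimal at time $t$, and let $d^\tau$ be the first component of a saddle point at time $\tau>t$. Then

$$U(\tau)-U(t)\le\Phi(\tau,d^\tau,\theta)-\Phi(t,d^\tau,\theta).$$

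Let $d$ be a limit point of $d^\tau$ as $\tau\downarrow t$. The pair $(d,\theta)$ is a saddle point at time $t$, and $\dot U\le\partial_t\Phi(t,d,\theta)$.

Set $G_p:=(S_0+aS_p)d_p$ and $\bar G:=\max_pG_p$. The part of $\Phi$ that depends on $\theta$ is $-w\sum_p\theta_pG_p$. For $w>0$, the saddle conditions are therefore

$$r_p<0\Rightarrow d_p=1,\qquad r_p>0\Rightarrow d_p=0,\qquad\theta_j>0\Rightarrow G_j=\bar G.\tag{15}$$

For $w=0$, neither $\Phi$ nor $\partial_t\Phi$ depends on $\theta$ at time $t$. We may then choose $\theta$ so that (15) holds as well.

**Step 2: the derivative of $\Phi$.** This derivative is linear in the velocity of $(x,\tilde x)$. Deaths leave $w$ unchanged and contribute $-\mu U$. Births change (4) only by decreasing $w$, so their contribution is nonpositive.

Fix a serotype $i$, and write $\sigma_l=\phi_{li}$ and $E=E_i$. Its part of the velocity is

$$\tilde\lambda_i\,(M_ix,M_i\tilde x)+(\lambda_i-\tilde\lambda_i)\,(M_ix,0).$$

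Along $(M_ix,M_i\tilde x)$ we have $\dot w=0$ and

$$\dot r_l=-\sigma_lr_l-(1-\sigma_l)\theta_ls_0\quad(l\ne i),\qquad\dot r_i=(1-a)(1-\theta_i)s_0.$$

The corresponding derivative of $\Phi$ is

$$A=\sum_{l\ne i}\sigma_ld_lr_l+s_0\sum_{j\ne i}\theta_j\big[(1-\sigma_j)d_j-(1-a)d_i\big].$$

Along $(M_ix,0)$ we have $\dot w=-(1-w)$, and the derivative of $\Phi$ is

$$
\begin{aligned}
\Gamma={}&\sum_{l\ne i}d_l\Big[\theta_lS_0+\big(\sigma_l-a(1-\theta_l)(1-w+w\sigma_l)\big)S_l\Big]\\
&-d_i(1-\theta_i)\big[(1-aw)S_0+a(1-w)S_i\big].
\end{aligned}\tag{16}
$$

Put $z=z_i:=\Gamma/E$ and $u:=E_i-\tilde E_i$. Since $(\lambda_i-\tilde\lambda_i)E=y_i-\tilde y_i-\tilde\lambda_iu$, serotype $i$ contributes

$$\tilde\lambda_i(A-zu)+z\,(y_i-\tilde y_i).\tag{17}$$

**Step 3: bounds on $z$.** Define
$$h_l:=\sigma_l-a+aw(1-\theta_l)(1-\sigma_l).$$
This number lies between $\sigma_l-a$ and $(1-a)\sigma_l$, so $0\le h_l\le\sigma_l$. The coefficient of $d_lS_l$ in (16) is $h_l+a\theta_l\ge0$. Since $\sum_p\theta_pG_p=\bar G$, we obtain

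$$\Gamma=\bar G+\sum_{l\ne i}h_ld_lS_l-D,\tag{18}$$

where
$$D:=\theta_iG_i+d_i(1-\theta_i)\big[(1-aw)S_0+a(1-w)S_i\big]\in[0,G_i].$$
Hence $z\ge0$.

In (16), drop the last term and use $d_l\le1$ and $1-w+w\sigma_l\ge a$. This gives

$$(1-z)E\ge a^2\sum_{l\ne i}(1-\theta_l)S_l\ge a^2\rho_i.\tag{19}$$

In particular, $0\le z\le1$.

**Step 4: the main inequality.** Let $Z_j:=\sum_{l\ne i,j}\sigma_lS_l$. Substitute (4) into $u=s_0+\sum_{l\ne i}\sigma_ls_l$, to get

$$
u=\sum_{l\ne i}\sigma_lr_l+w\sum_{j\ne i}\theta_j\big[(1-\sigma_j)S_0+aZ_j\big]+w\theta_i\Big[S_0+a\sum_{l\ne i}\sigma_lS_l\Big].
$$

The last term is nonnegative. By (15), $(d_l-z)r_l\le-(1-z)[r_l]_-$. Therefore

$$A-zu\le-(1-z)\phi_*\sum_{l\ne i}[r_l]_-+w\sum_{j\ne i}\theta_jB_j,\tag{20}$$

where
$$B_j:=S_0\big[(1-\sigma_j)(d_j-z)-(1-a)d_i\big]-azZ_j.$$

We claim that, for $j\ne i$ with $\theta_j>0$,

$$B_j\le a(1-z)H_j,\qquad\text{and}\qquad B_j\le0\ \text{ if }\sigma_j\ge1\text{ or }d_i=1.\tag{21}$$

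For such $j$ we have $\bar G=G_j$ and $E=S_0+\sigma_jS_j+Z_j$. So (18) becomes

$$
(z-d_j)(S_0+\sigma_jS_j)=aw(1-\theta_j)(1-\sigma_j)d_jS_j+\sum_{l\ne i,j}h_ld_lS_l-zZ_j-D.\tag{22}
$$

*Case $\sigma_j\ge1$.* If $z\le d_j$, every term of $B_j$ is nonpositive. Suppose $z>d_j$. From $S_0d_l\le G_l\le G_j$ we get
$$S_0(d_l-z)\le S_0(d_l-d_j)\le aS_jd_j\le aS_jz.$$
Using (22) and $h_l\le\sigma_l$,

$$S_0(z-d_j)(S_0+\sigma_jS_j)\le\sum_{l\ne i,j}\sigma_lS_lS_0(d_l-z)\le azZ_jS_j.$$

Since $(\sigma_j-1)S_j\le S_0+\sigma_jS_j$, it follows that $(\sigma_j-1)S_0(z-d_j)\le azZ_j$. Thus $B_j\le0$.

*Case $a\le\sigma_j<1$.* Put $\xi:=d_j-z\le1-z$. If $\xi\le d_i$, which holds in particular when $d_i=1$, then $B_j\le0$. If $\xi>d_i$, then (22) gives $zZ_j\ge\xi S_0-G_i$. Consequently,

$$
\begin{aligned}
B_j&\le(1-a)S_0(\xi-d_i)-a(\xi S_0-G_i)\\
&=(1-2a)S_0(\xi-d_i)+a^2S_id_i\\
&\le a\xi(S_0+aS_i)\ \le\ a(1-z)H_j.
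\end{aligned}
$$

The last line uses $1-2a=a$, and this is where the value $1/3$ is needed. Claim (21) is proved.

**Step 5: conclusion.** If $\phi_*\ge1$ or $d_i=1$, the last sum in (20) is nonpositive. Otherwise $r_i\ge0$ by (15), so $U=\sum_{l\ne i}[r_l]_-$. By (6), we also have $w\sum_j\theta_jH_j\le U+q$. In all cases, (20) and (21) yield

$$A-zu\le-(1-z)(\phi_*-a)\sum_{l\ne i}[r_l]_-+\frac\chi2[q]_+.$$

Insert this into (17), use (19), and sum over $i$. With the demographic terms,

$$\dot U\le-(\mu+\kappa)U+\frac\chi2\tilde\Lambda[q]_++\sum_iz_i(y_i-\tilde y_i).\tag{23}$$

Finally, $\dot q=-\mu q-\sum_i(y_i-\tilde y_i)$, $|2z_i-1|\le1$ and $2U\ge N-|q|$. Hence $\dot N=2\dot U+\dot q$ satisfies (8). ∎

### C. Proof of Theorem 1

Write $\hat Q=Q(\hat x)$ and $\hat E_i=E_i(\hat x)$. The right-hand side of (10) is locally Lipschitz in the state, and

$$\frac d{dt}(\hat Q-Q)=-\mu(\hat Q-Q)+\sum_i(y_i-y_i^-).$$

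Thus $0\le\hat Q-Q\le P$ and $\hat Q\ge6\eta$.

The $\hat\lambda_i$ are bounded, so $\hat S_0$ stays positive. At a point of $\Omega$ where $\hat S_j=0$, we have $3\hat E_j\ge\hat Q\ge6\eta$. So $f_j$ vanishes near that point, and $\hat S_j$ cannot become negative. The total mass remains at most one, as in Lemma 1. The solution is therefore global, and $\hat x$ stays in $\Omega$.

We now show that $N=N(x,\hat x)$ satisfies, almost everywhere,

$$\dot N\le-\mu N+\chi LP+\nu.\tag{24}$$

At a time when all the $f_i$ vanish, the pointwise computation of Appendix B applies. If $S_0\ge\hat S_0$, then $q=Q-\hat Q\le0$. If $S_0<\hat S_0$, the true trajectory carries the tilde, so $\tilde\Lambda\le L$ and $q\le P$. In both cases (8) gives (24).

Now suppose that some $f_i>0$. Then $\hat S_0\le\hat E_i<\eta<S_0$, so the observer carries the tilde and $q\le0$. We have
$$Q\ge S_0+(S_0+S_i),\qquad\hat Q\le3\hat E_i+(\hat S_0+\hat S_i).$$
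Together with $\hat Q\ge Q$, these give

$$r_i\le s_0+s_i\le3\hat E_i-S_0<0.$$

By (15), $d_i=1$ for every $i$ with $f_i>0$.

The additional velocity in (10) contributes $-\sum_id_if_i$ to $\partial_t\Phi$, and (23) is to be used with $\tilde y_i=y_i^--f_i$. Hence

$$\dot U\le-\mu U+\sum_iz_i(y_i-y_i^-)+\sum_i(z_i-1)f_i.$$

The last sum is nonpositive, and $\dot q=-\mu q-\sum_i(y_i-y_i^-)$. So (24) holds in this case too. Comparison with (10) gives $N\le R$, and Lemma 2 completes the proof. ∎

### D. Proof of Theorem 2(ii)

**Step 1: from a cycle to a periodic trajectory.** For prescribed incidences, (1) reads

$$\dot x=\mu(\mathbf e-x)+\sum_iy_i(t)\frac{M_ix}{E_i(x)}.\tag{25}$$

Its linearization along a trajectory is

$$\dot\delta=-\mu\delta+\sum_i\lambda_i\mathcal J_i(x)\delta,\qquad
\mathcal J_i(x)\delta:=M_i\delta-\frac{E_i(\delta)}{E_i(x)}M_ix.$$

The matrices $\mathcal J_i$ are homogeneous of degree zero in $x$, and $Q(\mathcal J_i\delta)=0$.

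Take an amplifying cycle from Lemma 4, and let each step occupy one unit of an auxiliary time $\tau$. The cycle and its Jacobians are described by

$$
X'=b(\tau)(\mathbf e-\varepsilon X)+\sum_i\ell_i(\tau)M_iX,\qquad
\delta'=-\varepsilon b(\tau)\delta+\sum_i\ell_i(\tau)\mathcal J_i(X)\delta,\tag{26}
$$

with $\varepsilon=0$ and nonnegative periodic step functions $b,\ell_i$.

Replace these by smooth positive periodic functions that are close in $L^1$, and take $\varepsilon>0$ small. The periodic solution $X$ changes little in the uniform norm, because the linear part of the cycle has norm less than one. Along the original orbit, $E_i\ge S_0$ is bounded away from zero. So the monodromy on $\mathcal H$ also changes little, and $\det(I-\mathcal M)<0$ persists.

The substitution $x=\varepsilon X$, $dt=\varepsilon b\,d\tau/\mu$ turns (26) into (1) and the linearization of (25). The forces $\lambda_i=\mu\ell_i/(\varepsilon b)$ are smooth, positive and periodic, with some period $T$. On the quotient $\mathbb R^{n+1}/\mathcal H$, the multiplier is $e^{-\mu T}<1$. The full monodromy $\mathcal M_1$ therefore satisfies $\det(I-\mathcal M_1)<0$.

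**Step 2: two periodic solutions with the same incidences.** We use the classical degree argument for bifurcation [12]. For $c\in[0,1]$, let $x^c$ be the $T$-periodic solution of (1) with forces $c\lambda_i$, and let $y^c$ be its incidence. Let $\Psi_c$ be the time-$T$ map of (25) driven by $y^c$, and put

$$F_c(\xi):=x^c(0)+\xi-\Psi_c\big(x^c(0)+\xi\big).$$

The component $S_0$ of $x^c$ has a positive lower bound independent of $c$. Hence $F_c$ is defined on a fixed small ball, is continuous in $(c,\xi)$, and is $C^1$ in $\xi$. Moreover,

$$F_c(0)=0,\qquad F_0(\xi)=(1-e^{-\mu T})\xi,\qquad DF_1(0)=I-\mathcal M_1.$$

On a sufficiently small ball, the Brouwer degrees of $F_0$ and $F_1$ are $+1$ and $-1$. By homotopy invariance, $F_c(\xi)=0$ for some $c>0$ and some $\xi$ on the boundary sphere.

This gives a second $T$-periodic solution $\tilde x\ne x^c$ of (25), with the same incidence $y^c$. It solves (1) with the smooth positive forces $\tilde\lambda_i=y_i^c/E_i(\tilde x)$, and it lies in $\Omega$ by Lemma 1(c). Two distinct $T$-periodic functions do not converge to each other, so the model is not detectable.

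**Step 3: the vectors.** Let $I_i$ be the positive periodic solution of $\dot I_i=y_i^c-(\mu+\gamma)I_i$. For both trajectories, take

$$V_i\equiv\frac1{2n},\qquad\beta_{hv,i}=\frac{\mu_v}{nI_i}.$$

Take $\beta_{vh,i}=2nc\lambda_i$ for the first and $\beta_{vh,i}=2n\tilde\lambda_i$ for the second. Both then solve (1)–(2), with the same $y_i$, $I_i$ and $V_i$. ∎
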